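\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newcommand{\dproof}{\noindent {Proof.} \quad}
\newcommand{\fproof}{\hfill $\square$ \bigskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathbb{L}^{2}}
\newcommand{\Sp}{\mathbb{S}^{2}}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{Reflected backward SPDEs with space-mean dynamics:\\
a proof without penalization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the existence and uniqueness theorem of Agram,
Hilbert and \O ksendal for reflected backward stochastic partial differential
equations (BSPDEs) with space-mean dependence. The differential operator is
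coercive, the driver is Lipschitz, the data are square integrable, and the
barrier is regular and compatible with the operator, the boundary condition
and the terminal value. The solution comes from one fixed point of an explicit
nonexpansive map, and the only equation that has to be solved beforehand is
linear and has no reflection. The compatibility conditions are missing from
the original statement, and we show that the statement is false without them.
\end{abstract}

\section{Introduction}

Let us first recall where the equation of this paper comes from. A population
lives in a region $D\subset\mathbb{R}^{d}$ and is harvested by means of a
singular control. Its growth at $x$ depends on its density $u$ near $x$,
through the space-mean
\[
\overline{u}(x)=\frac{1}{|K_{\theta}|}\int_{K_{\theta}}u(x+y)\,dy,\qquad
K_{\theta}=\{y\in\mathbb{R}^{d};\,|y|<\theta\},
\]
where $u=0$ outside $D$. The optimality conditions keep the adjoint process on
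one side of a barrier, and allow harvesting only when the barrier is touched.
This led Agram \textit{et al} \cite{AHO} to look for adapted random fields
$Y,Z,\eta$, with $\eta$ nondecreasing in time, such that
\begin{equation}
\left\{
\begin{array}{l}
dY(t)=-AY(t)\,dt-F(t,Y(t),\overline{Y}(t),Z(t),\overline{Z}(t))\,dt
+Z(t)\,dB(t)-\eta(dt),\\[2pt]
Y(t,x)\geq L(t,x),\\[2pt]
\int_{0}^{T}\int_{D}(Y(t,x)-L(t,x))\,\eta(dt,x)\,dx=0,\\[2pt]
Y(T)=\phi.
\end{array}
\right. \label{R}
\end{equation}
Here $A$ is a second order differential operator and $B$ is a Brownian motion.

Their main result \cite[Theorem 4.2]{AHO} is that \eqref{R} has a unique
solution, and they prove it by penalization. The nonlinear penalized equations
are solved in \cite{AHO0} by two nested Picard iterations. A bound on the
penalty terms is taken from \O ksendal \textit{et al} \cite[Lemma 5]{OSZ}. One
then shows that the approximate solutions form a Cauchy sequence, extracts a
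weak limit of the penalty terms, and passes to the limit in \eqref{R}.

We replace these steps by one formula. Take as the unknown the total forcing
$h=F+d\eta/dt$. Given $h$, let $(Y^{h},Z^{h})$ solve the \emph{linear} equation
with this forcing, and let $F^{h}$ be the driver evaluated along
$(Y^{h},Z^{h})$. Let $g=-\partial_{t}L-AL$ be the forcing which produces the
barrier itself, assumed square integrable, and put
\begin{equation}
\Phi(h)=\max\Big\{F^{h},\ \min\big\{g,\ h-\rho\,(Y^{h}-L)\big\}\Big\}.
\label{Phi}
\end{equation}
For a suitable constant $\rho>0$, one application of the It\^{o} formula shows
that $\Phi$ is a nonexpansive map of a ball in a Hilbert space. It therefore
has a fixed point. At a fixed point we can read off from \eqref{Phi} that
$h\geq F^{h}$, with equality where $Y^{h}>L$, and that $h\geq g$ where
$Y^{h}<L$. By comparison, the last property prevents $Y^{h}$ from going below
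$L$, and so \eqref{R} is solved.

\begin{remark}\rm
Reflected BSPDEs without space-mean terms were studied by \O ksendal
\textit{et al} \cite{OSZ} and by Yang and Tang \cite{YT}. Qiu and Wei
\cite{QW} treat much rougher barriers than ours, with measure-valued
reflection, by penalization and parabolic potential theory.

The closest precedent that we know for our method is the proof by Gustafsson
\cite{G} of regularity in the elliptic obstacle problem. The idea of imposing
the Lewy--Stampacchia bounds \cite{LS} on the forcing from the start, and of
recovering the obstacle constraint afterwards, is found there. The update
$h-\rho(Y^{h}-L)$ is that of Uzawa's algorithm, see Glowinski \textit{et al}
\cite{GLT}, and exponentially weighted norms are standard for backward
equations, see El Karoui \textit{et al} \cite{EPQ}. What we add is the map
\eqref{Phi}, which deals with the reflection and the nonlinear, nonlocal
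driver in the same step.
\end{remark}

\noindent Section 2 states the assumptions and the corrections that have to be
made to those printed in \cite{AHO}. Section 3 contains the whole proof.
Section 4 gives counterexamples to the uncorrected statement.

\section{The reflection problem}

Let $T>0$, let $D\subset\mathbb{R}^{d}$ be open, and let
$\{\mathcal{F}_{t}\}$ be the augmented filtration of an $m$-dimensional
Brownian motion $B$. Put $H=L^{2}(D)$, with inner product $(\cdot,\cdot)$. We
write $\|\cdot\|_{H}$ for the norms of both $H$ and
$H^{m}=L^{2}(D,\mathbb{R}^{m})$. As in \cite{AHO} we take $W=W^{1,2}(D)$. We
also allow $W=W_{0}^{1,2}(D)$, which gives the Dirichlet condition. The pairing
of $W^{\ast}$ with $W$ is $\langle\cdot,\cdot\rangle$, and an inequality in
$W^{\ast}$ is one that holds against all nonnegative elements of $W$. Two
spaces of processes will be used:

\begin{itemize}
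\item $\LL(E)$ consists of the progressively measurable processes $U$ with
values in the Hilbert space $E$ such that
$\E\int_{0}^{T}\|U(t)\|_{E}^{2}\,dt<\infty$.

\item $\Sp$ consists of the adapted continuous $H$-valued processes $U$ such
that $\E\sup_{t}\|U(t)\|_{H}^{2}<\infty$.
\end{itemize}

\noindent\textbf{The operator.} We assume that $A:W^{1,2}(D)\rightarrow
W^{\ast}$ is bounded and linear and that, for some $\alpha>0$ and
$\lambda\geq0$,
\begin{align}
2\langle Au,u\rangle & \leq\lambda\|u\|_{H}^{2}-\alpha\|u\|_{W}^{2}; &  &
u\in W,\label{coer}\\
\langle Au,u^{+}\rangle & =\langle Au^{+},u^{+}\rangle; &  &
u\in W^{1,2}(D),\ u^{+}\in W. \label{loc}
\end{align}
Identity \eqref{loc} is automatic for a second order differential operator in
variational form, because $u^{+}$ and $\nabla u^{+}$ vanish a.e.\ on
$\{u\leq0\}$.

\medskip\noindent\textbf{The barrier.} We assume that $L\in
L^{2}(0,T;W^{1,2}(D))$ has a time derivative $L^{\prime}\in L^{2}(0,T;H)$, so
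that $L$ is continuous in $H$. We also assume that for some $g\in
L^{2}(0,T;H)$ and a.e.\ $t$,
\begin{equation}
L^{+}(t)\in W\qquad\text{and}\qquad-L^{\prime}(t)-AL(t)\leq g(t)\quad\text{in }
W^{\ast}. \label{bar}
\end{equation}
The first condition is empty when $W=W^{1,2}(D)$. The second holds, with
equality, whenever $AL\in L^{2}(0,T;H)$.

\medskip\noindent\textbf{The driver.} The map $F:[0,T]\times\Omega\times
H\times H\times H^{m}\times H^{m}\rightarrow H$ is progressively measurable.

\begin{definition}\label{def}
A solution of \eqref{R} consists of $Y\in\Sp\cap\LL(W)$, $Z\in\LL(H^{m})$ and
an adapted, continuous, nondecreasing $H$-valued process $\eta$ with
$\eta(0)=0$, such that a.s., for all $t$,
\[
Y(t)=\phi+\int_{t}^{T}\big(AY+F(s,Y,\overline{Y},Z,\overline{Z})\big)\,ds
-\int_{t}^{T}Z\,dB+\eta(T)-\eta(t)\quad\text{in }W^{\ast},
\]
$Y(t)\geq L(t)$, and $\int_{0}^{T}(Y-L,d\eta)=0$.
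\end{definition}

\noindent Here $\int_{0}^{T}(U,d\eta)$ is the pathwise Stieltjes integral, that
is, the limit of the sums $\sum_{i}(U(t_{i}),\eta(t_{i+1})-\eta(t_{i}))$ as the
mesh tends to $0$. For continuous $U$ and $d\eta=k\,dt$ with $k\in\LL(H)$, it
equals $\int_{0}^{T}\int_{D}Uk\,dx\,dt$.

\begin{remark}\label{corr}\rm
Theorem 4.2 of \cite{AHO} is not correct exactly as printed. Our Theorem
\ref{main} differs from it in the following points.

\begin{description}
\item[(a)] The sign of $A$ in \eqref{coer} is the one used in the proof in
\cite[(4.5)]{AHO}. The sign printed in \cite[(4.1)]{AHO} would exclude the
Laplacian. Continuity of $Y$ is meant in $H$, as in that proof, since $\phi$
need not lie in $W$.

\item[(b)] We state that $\phi\geq L(T)$, which \eqref{R} forces. We also
state that $F(\cdot,0,0,0,0)$ is square integrable. This is a hypothesis of
\cite[Theorem 2.2]{AHO0}, on which the proof in \cite{AHO} rests.

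\item[(c)] In \cite{AHO} the barrier satisfies $L^{\prime},\Delta L\in
L^{2}(0,T;H)$. Here $\Delta$ has to be read as the operator
$A:W^{1,2}(D)\rightarrow W^{\ast}$ of the equation, and \eqref{bar} is a weaker,
one-sided form of that condition. With the classical Laplacian of $L$ the
theorem is false, even for $A=\Delta$ (Example \ref{ex1}). For $A=\Delta$ and
smooth $L$ on a smooth bounded domain, \eqref{bar} holds if the outer normal
derivative of $L$ is nonpositive or, in the Dirichlet case, if $L\leq0$ on
$\partial D$.

\item[(d)] In \cite{AHO} the operator $A$ is said to be a differential
operator, and \eqref{loc} is all that we use of this. Boundedness and
\eqref{coer} alone do not suffice (Example \ref{ex2}).
\end{description}
\end{remark}

\section{Existence and uniqueness of solutions}

We quote one result on backward equations, which concerns the linear equation
without reflection. Assume \eqref{coer}, and let $\phi$ be
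$\mathcal{F}_{T}$-measurable with $\E\|\phi\|_{H}^{2}<\infty$. Then for each
$h\in\LL(H)$ there is a unique pair $Y^{h}\in\Sp\cap\LL(W)$,
$Z^{h}\in\LL(H^{m})$ with
\begin{equation}
dY^{h}=-(AY^{h}+h)\,dt+Z^{h}\,dB,\qquad Y^{h}(T)=\phi, \label{lin}
\end{equation}
and it satisfies the It\^{o} formula
\begin{equation}
d\|Y^{h}\|_{H}^{2}=\big(\|Z^{h}\|_{H}^{2}-2\langle AY^{h}+h,Y^{h}\rangle
\big)\,dt+2(Y^{h},Z^{h})\,dB. \label{ito}
\end{equation}
See Du and Meng \cite[Lemma 3.1 and Proposition 3.2]{DM}. Recall also that
$\int(U,\zeta)\,dB$ is a martingale for $U\in\Sp$ and $\zeta\in\LL(H^{m})$, by
the Burkholder--Davis--Gundy inequality.

\subsection{Two lemmas}

The first lemma is the fixed point theorem of Browder \cite{B}. We include the
proof by asymptotic centres, which goes back to Edelstein \cite{E}.

\begin{lemma}\label{fix}
Let $\Phi$ be a $1$-Lipschitz map of a Hilbert space into itself. If the
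iterates $h_{n}=\Phi^{n}(0)$ are bounded, then $\Phi$ has a fixed point.
\end{lemma}

\dproof
The function $r(h)=\limsup_{n}\|h-h_{n}\|^{2}$ is continuous, coercive and, by
the parallelogram law, strictly convex. So it has exactly one minimizer $h$.
Since $\|\Phi(h)-h_{n+1}\|\leq\|h-h_{n}\|$, we have $r(\Phi(h))\leq r(h)$, and
hence $\Phi(h)=h$.
\fproof

The second lemma is a form of the weak parabolic maximum principle. Such
results are usually derived from an It\^{o} formula for the positive part, see
Fu \textit{et al} \cite{FHQ}. We need only an inequality, and obtain it by
convexity and averaging in time, as Alt and Luckhaus \cite{AL} do for
deterministic equations. The existence proof uses only the case $\eta=0$.

\begin{lemma}\label{comp}
Let $U\in\Sp\cap\LL(W^{1,2}(D))$ satisfy $U^{+}\in\LL(W)$ and $U(T)\leq0$.
Suppose that a.s., for all $t\leq s$,
\begin{equation}
U(t)-U(s)\leq\int_{t}^{s}(AU+b)\,dr+\int_{t}^{s}\zeta\,dB+\eta(s)-\eta(t)
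\quad\text{in }W^{\ast}, \label{sub}
\end{equation}
where $b\in\LL(H)$, $\zeta\in\LL(H^{m})$ and $\eta$ is a continuous
nondecreasing $H$-valued process. If $b\leq0$ a.e.\ on $\{U>0\}$ and
$\int_{0}^{T}(U^{+},d\eta)=0$ a.s., then $U\leq0$.
\end{lemma}

\dproof
Fix $0\leq\tau<\tau+\varepsilon<T$ and put $s=(t+\varepsilon)\wedge T$. By
convexity,
\[
\|U^{+}(t)\|_{H}^{2}-\|U^{+}(s)\|_{H}^{2}\leq2\,(U^{+}(t),U(t)-U(s)).
\]
Insert \eqref{sub}, integrate over $t\in[\tau,T]$ and divide by $\varepsilon$.
Since $U^{+}(t)$ is $\mathcal{F}_{t}$-measurable, the ordinary and stochastic
Fubini theorems give
\[
\frac{1}{\varepsilon}\int_{\tau}^{\tau+\varepsilon}\|U^{+}\|_{H}^{2}\,dt\leq
2\int_{\tau}^{T}\langle AU+b,v_{\varepsilon}\rangle\,dr+2\int_{\tau}^{T}
(v_{\varepsilon},\zeta)\,dB+2R_{\varepsilon},
\]
where
\[
v_{\varepsilon}(r)=\frac{1}{\varepsilon}\int_{(r-\varepsilon)\vee\tau}^{r}
U^{+}(t)\,dt,\qquad R_{\varepsilon}=\frac{1}{\varepsilon}\int_{0}^{T}
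\big(U^{+}(t),\eta((t+\varepsilon)\wedge T)-\eta(t)\big)\,dt.
\]
The nonnegative term $R_{\varepsilon}$ is at most the average, over
$\sigma\in(0,\varepsilon)$, of the Stieltjes sums of $\int_{0}^{T}(U^{+},d\eta)$
along the partitions $0,\sigma,\sigma+\varepsilon,\ldots,T$. So it tends to $0$
with $\varepsilon$. Pathwise, $v_{\varepsilon}\rightarrow U^{+}$ in
$L^{2}(\tau,T;W)$, and also boundedly in $H$ at each $r>\tau$. In particular
the stochastic integrals converge in probability, and we get
\[
\|U^{+}(\tau)\|_{H}^{2}\leq2\int_{\tau}^{T}\langle AU+b,U^{+}\rangle\,dr
+2\int_{\tau}^{T}(U^{+},\zeta)\,dB.
\]
By \eqref{coer}, \eqref{loc} and the sign of $b$, we have $2\langle
AU+b,U^{+}\rangle\leq\lambda\|U^{+}\|_{H}^{2}$. Taking expectations and using
Gronwall's lemma, we find $U^{+}=0$.
\fproof

\subsection{The main theorem}

\begin{theorem}[Existence and uniqueness]\label{main}
Let $A$ and $L$ be as in Section 2. Equation \eqref{R} has exactly one solution
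$(Y,Z,\eta)$ in the sense of Definition \ref{def}, under the following
conditions:

\begin{description}
\item[(i)] $\phi$ is $\mathcal{F}_{T}$-measurable, $\E\|\phi\|_{H}^{2}<\infty$
and $\phi\geq L(T)$.

\item[(ii)] $F(\cdot,0,0,0,0)\in\LL(H)$ and, for some $C>0$ and all values of
the arguments,
\begin{align*}
&  \|F(t,y_{1},\overline{y}_{1},z_{1},\overline{z}_{1})-F(t,y_{2},\overline
{y}_{2},z_{2},\overline{z}_{2})\|_{H}\\
&  \quad\leq C\big(\|y_{1}-y_{2}\|_{H}+\|\overline{y}_{1}-\overline{y}_{2}
\|_{H}+\|z_{1}-z_{2}\|_{H}+\|\overline{z}_{1}-\overline{z}_{2}\|_{H}\big).
\end{align*}
\end{description}

\noindent Moreover, $d\eta=k\,dt$ with
$0\leq k\leq\big(g-F(\cdot,Y,\overline{Y},Z,\overline{Z})\big)^{+}$.
\end{theorem}

\dproof
Put $\rho=32C^{2}$ and $\beta=\lambda+\rho+1$. On $\LL(H)$ and $\LL(H^{m})$ we
use the norm
\[
\|h\|_{\beta}^{2}=\E\int_{0}^{T}e^{\beta t}\|h(t)\|_{H}^{2}\,dt
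\]
and its inner product $(\cdot,\cdot)_{\beta}$. With $(Y^{h},Z^{h})$ as in
\eqref{lin}, let $F^{h}=F(\cdot,Y^{h},\overline{Y^{h}},Z^{h},\overline{Z^{h}})$.

\medskip\noindent\textbf{The estimate.} Let $h_{1},h_{2}\in\LL(H)$, and write
$\widetilde{h}=h_{1}-h_{2}$, $\widetilde{Y}=Y^{h_{1}}-Y^{h_{2}}$, and likewise
$\widetilde{Z}$, $\widetilde{F}$. A space-mean is an average of translates, so
$\|\overline{u}\|_{H}\leq\|u\|_{H}$. Hence (ii) gives $F^{h}\in\LL(H)$ and
\[
4\|\widetilde{F}\|_{\beta}^{2}\leq\rho\big(\|\widetilde{Y}\|_{\beta}^{2}
+\|\widetilde{Z}\|_{\beta}^{2}\big).
\]
The pair $(\widetilde{Y},\widetilde{Z})$ solves \eqref{lin} with forcing
$\widetilde{h}$ and terminal value $0$. Applying \eqref{ito} to $e^{\beta
t}\|\widetilde{Y}(t)\|_{H}^{2}$, taking expectations and using \eqref{coer}, we
obtain
\[
(\rho+1)\|\widetilde{Y}\|_{\beta}^{2}+\|\widetilde{Z}\|_{\beta}^{2}\leq
2(\widetilde{h},\widetilde{Y})_{\beta}.
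\]
Together these two inequalities give
\begin{equation}
4\|\widetilde{F}\|_{\beta}^{2}+\rho^{2}\|\widetilde{Y}\|_{\beta}^{2}\leq
2\rho\,(\widetilde{h},\widetilde{Y})_{\beta}, \label{key}
\end{equation}
or, after completing the square,
\begin{equation}
4\|\widetilde{F}\|_{\beta}^{2}+\|\widetilde{h}-\rho\widetilde{Y}\|_{\beta}^{2}
\leq\|\widetilde{h}\|_{\beta}^{2}. \label{key2}
\end{equation}

\medskip\noindent\textbf{Existence.} Define $\Phi:\LL(H)\rightarrow\LL(H)$,
pointwise in $(t,\omega,x)$, by
\[
\Phi(h)=\max\Big\{F^{h},\ \min\big\{g,\ h-\rho\,(Y^{h}-L)\big\}\Big\}.
\]
We have $|\Phi(h_{1})-\Phi(h_{2})|\leq\max\{|\widetilde{F}|,|\widetilde{h}
-\rho\widetilde{Y}|\}$, so $\Phi$ is $1$-Lipschitz by \eqref{key2}. Since
$F^{h}\leq\Phi(h)\leq\max\{F^{h},g\}$, inequality \eqref{key2} with $h_{2}=0$
also gives
\[
\|\Phi(h)\|_{\beta}\leq\|F^{h}\|_{\beta}+\|g\|_{\beta}\leq\tfrac{1}{2}
\|h\|_{\beta}+\|F^{0}\|_{\beta}+\|g\|_{\beta}.
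\]
Thus the iterates of $0$ are bounded, and Lemma \ref{fix} provides a fixed
point $h=\Phi(h)$.

Put $(Y,Z)=(Y^{h},Z^{h})$ and $k=h-F^{h}$, so that $0\leq k\leq(g-F^{h})^{+}$.
Where $Y>L$, the minimum in $\Phi(h)$ is less than $h$, so $h=F^{h}$. Where
$Y<L$, the second entry of the minimum exceeds $h$ while the minimum itself
does not, so $g\leq h$. That is,
\begin{equation}
k=0\ \text{ on }\{Y>L\},\qquad g-h\leq0\ \text{ on }\{Y<L\}. \label{alt}
\end{equation}
By \eqref{bar} and \eqref{lin}, the process $U=L-Y$ satisfies \eqref{sub} with
$b=g-h$, $\zeta=Z$ and $\eta=0$. Also $U(T)\leq0$ and $U^{+}\in\LL(W)$; in the
Dirichlet case the latter follows from $0\leq U^{+}\leq L^{+}+|Y|\in
W_{0}^{1,2}(D)$. By \eqref{alt} and Lemma \ref{comp} we get $Y\geq L$, and then
$k(Y-L)=0$. Therefore $(Y,Z,\int_{0}^{\cdot}k\,dt)$ solves \eqref{R}.

\medskip\noindent\textbf{Uniqueness.} Let $(Y_{i},Z_{i},\eta_{i})$, $i=1,2$, be
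solutions, and consider the processes
$F_{i}=F(\cdot,Y_{i},\overline{Y}_{i},Z_{i},\overline{Z}_{i})\in\LL(H)$.

Suppose first that $F_{1}=F_{2}$. Then $U=Y_{1}-Y_{2}$ satisfies \eqref{sub}
with $b=0$, $\zeta=Z_{2}-Z_{1}$ and $\eta=\eta_{1}$, and $0\leq U^{+}\leq
Y_{1}-L$. Lemma \ref{comp} gives $Y_{1}\leq Y_{2}$, and by symmetry
$Y_{1}=Y_{2}$. It follows that $\eta_{1}-\eta_{2}=\int_{0}^{\cdot}
(Z_{1}-Z_{2})\,dB$. Tested against any nonnegative $v\in H$, this is a
continuous martingale of finite variation, hence zero. So the two solutions
coincide.

In general, the case just treated shows that $(Y_{i},Z_{i},\eta_{i})$ is the
solution constructed above when the fixed process $F_{i}$ is taken as the
driver. Hence $d\eta_{i}=k_{i}\,dt$ with $0\leq k_{i}\in\LL(H)$ and
$k_{i}(Y_{i}-L)=0$, which implies $(k_{1}-k_{2})(Y_{1}-Y_{2})\leq0$. Now
\eqref{key}, with $h_{i}=F_{i}+k_{i}$, yields
\[
4\|\widetilde{F}\|_{\beta}^{2}+\rho^{2}\|\widetilde{Y}\|_{\beta}^{2}\leq
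2\rho\,(\widetilde{F},\widetilde{Y})_{\beta}\leq\|\widetilde{F}\|_{\beta}^{2}
+\rho^{2}\|\widetilde{Y}\|_{\beta}^{2}.
\]
Thus $F_{1}=F_{2}$, and we are back in the first case.
\fproof

\section{Examples without a solution}

It remains to justify points (c) and (d) of Remark \ref{corr}. Let $D=(-1,1)$
and $W=W^{1,2}(D)$, and let $\langle A_{0}u,v\rangle=-\int_{D}u_{x}v_{x}\,dx$
be the Laplacian. The Dirac masses $\delta_{x}$, $x\in[-1,1]$, belong to
$W^{\ast}$ but not to $H$. In all the cases below \eqref{coer}, (i) and (ii)
hold, and $L$ is smooth on $\overline{D}$ and independent of time.

\begin{example}\label{ex1}\rm
Consider either of the following sets of data:

\begin{itemize}
\item $A=A_{0}$, $L=\phi=x^{2}$ and $F=-2$. Put $\mu=2(\delta_{-1}+\delta_{1})$.

\item $\langle Au,v\rangle=-\int_{D}au_{x}v_{x}\,dx$ with
$a=1+\mathbf{1}_{\{x<0\}}$, $L=\phi\in C_{0}^{\infty}(D)$ with $L_{x}(0)=1$,
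and $F=-aL_{xx}$. Put $\mu=\delta_{0}$.
\end{itemize}

\noindent Integration by parts gives $AL+F=-\mu\leq0$ in both cases. If
$(Y,Z,\eta)$ were a solution, then $U=Y-L$ would satisfy \eqref{sub} with
$b=0$, and Lemma \ref{comp} would give $Y=L$. The equation then reads
$\eta(t)-t\mu=\int_{0}^{t}Z\,dB$, and both sides vanish as in the proof of
uniqueness. So $\eta(t)=t\mu\notin H$ for $t>0$, a contradiction.
\end{example}

\begin{example}\label{ex2}\rm
Take a nonzero $\psi\in C_{0}^{\infty}((\frac{1}{2},1))$ with $\psi\geq0$, and
let
\[
Au=A_{0}u-(u,\psi)\,\delta_{0},\qquad L=0,\qquad\phi=\psi,\qquad F=-\psi_{xx}.
\]
Every assumption of Theorem \ref{main} other than \eqref{loc} holds. For a
solution we would have $AY+F\leq A_{0}(Y-\psi)$ and $(Y-\psi)^{+}\leq Y$. Lemma
\ref{comp}, applied with $A_{0}$, then gives $0\leq Y\leq\psi$, so $Y$ vanishes
on $(-1,\frac{1}{2})$. Test the equation against a nonnegative $v\in
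C_{0}^{\infty}((-1,\frac{1}{2}))$. The martingale part again vanishes, and we
are left with
\[
(\eta(T),v)=v(0)\int_{0}^{T}(Y(t),\psi)\,dt.
\]
The integral is positive, because $Y$ is nonnegative and continuous with
$Y(T)=\psi$. This contradicts $\eta(T)\in H$.
\end{example}

\end{document}
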